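\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[left=1.25in,right=1.25in,top=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]

\title[Weighted approximate Fekete points: short proofs]{Weighted approximate Fekete points: short proofs of the Guo--Narayan--Yan--Zhou theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Guo, Narayan, Yan, and Zhou select samples for polynomial approximation by greedily maximizing the determinant of a Christoffel-weighted Vandermonde matrix. They show that the square matrix has determinant of modulus one exactly when it has condition number one. If such a configuration exists, a greedy search started at one of its points recovers it when ties are broken suitably. For a univariate density with finite moments, polynomials of degree less than $N$, and a search over the whole real line, all but $N-1$ starting points lead to such a configuration, however ties are broken. We give short, self-contained proofs of both theorems. The first is one application of the arithmetic--geometric mean inequality. The second follows from one polynomial division, adapted from an argument on the unit circle. It needs no three-term recurrence, Christoffel--Darboux formula, Jacobi matrix, quadrature rule, or prior knowledge of the zeros of orthogonal polynomials.
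\end{abstract}

\maketitle

\section{Introduction}

Polynomial surrogates for a function $f$ of a random parameter are often computed from point values of $f$. One fixes polynomials $\psi_1,\ldots,\psi_N$ that are orthonormal for the density of the parameter, and fits the coefficients in
\begin{align*}
  f(y) \approx \sum_{j=1}^N \widehat f_j\, \psi_j(y)
\end{align*}
by interpolation or least squares. The stability of the fit is governed by the condition number of a Vandermonde-like matrix, and hence by the location of the samples.

Guo, Narayan, Yan, and Zhou \cite{GNYZ} scale each row of this matrix to unit length, and then add samples one at a time so as to maximize the volume spanned by the rows. The resulting samples are called Christoffel-weighted approximate Fekete points. Their main result has two parts. In any dimension, if a configuration with condition number one exists, then the greedy search can reach it from any of its points \cite[Theorem 3.1]{GNYZ}. On the real line, for polynomials of degree less than $N$, the search must reach such a configuration unless it starts at one of $N-1$ exceptional points \cite[Theorem 3.2]{GNYZ}. The density is assumed throughout to have finite moments.

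In this paper we prove both parts from the definitions. With $K(x,y)=\sum_j\psi_j(x)\psi_j(y)$, the argument consists of two observations:
\begin{itemize}
  \item For any number $m\le N$ of samples, the squared singular values of the scaled matrix have mean one. So the determinant and the condition number reach their best possible value together, namely when $K$ vanishes at every pair of samples. This property passes to subsets, and no greedy step has to be computed.
  \item In one dimension, let $\omega$ be a nonzero real combination of the orthonormal polynomials of degrees $N-1$ and $N$, and let $z$ be any complex zero of $\omega$. A one-line computation shows that $\omega(x)/(x-z)$ is a multiple of $K(x,z)$. This one identity shows that the zeros of $\omega$ are real and simple, that $K$ vanishes at every pair of them, and that it vanishes at no other pair containing one of them.
\end{itemize}
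Apart from elementary linear algebra, we use only the arithmetic--geometric mean inequality and the fundamental theorem of algebra.

Section \ref{sec:formulation} fixes notation, and Section \ref{sec:results} states the results and explains why their restrictions are needed. Appendices \ref{app:nd}--\ref{app:1d} contain the complete proofs of the two theorems. Appendix \ref{app:quad} recovers the accompanying statements of \cite{GNYZ} on quadrature.

\subsection{Historical discussion}

Unweighted approximate Fekete points are studied in \cite{SV}. The Christoffel-weighted version is due to \cite{GNYZ}, and has since been applied in \cite{BNO}. The proof of the multivariate theorem in \cite{GNYZ} first treats square matrices through the equality case of Hadamard's inequality. It then analyzes the greedy determinant step by induction, using an explicit $QR$ factorization and Bessel's inequality, and omits the parallel argument for the condition number. We replace these three arguments by one, by treating rectangular matrices from the outset. The tool is standard: the arithmetic--geometric mean inequality for eigenvalues is a textbook route to Hadamard's inequality \cite[Section 7.8]{HJ}, and the authors of \cite{GEJ} use it to bound condition numbers by determinants.

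The univariate theorem rests on a classical fact: every non-exceptional point belongs to a set of $N$ real nodes such that $K$ vanishes at each pair of them. We know of three earlier routes to this fact.
\begin{enumerate}
  \item The proof in \cite{GNYZ} quotes the three-term recurrence, the Christoffel--Darboux formula, and the reality and simplicity of the zeros of orthogonal polynomials. It counts the nodes through the monotonicity of a rational function between its poles.
  \item The spectral proof starts from the recurrence, forms the Jacobi matrix, and alters a corner entry so that the given point becomes an eigenvalue. It then identifies all the eigenvectors and applies the spectral theorem. See \cite{Golub}, \cite[Section 6]{Simon}, and also \cite{BCV}.
  \item The theory of quasi-orthogonal polynomials first locates the nodes, for example by counting sign changes. It then builds the interpolatory quadrature rule, determines its degree of exactness, and uses the rule to identify the Lagrange polynomials with kernels. See \cite[Chapter I]{Freud} and \cite[Chapter 1]{Akhiezer} for this theory.
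\end{enumerate}
The proof below is simpler in that it has no preparatory stage and builds no auxiliary matrix or quadrature rule. The location of the nodes, their orthogonality, and the uniqueness of the greedy outcome are all read from the same identity.

We do not claim that identity as new; it is a consequence of the Christoffel--Darboux formula. The closest precedent for our direct derivation is Wong's treatment of paraorthogonal polynomials on the unit circle \cite[Section 2]{Wong}, which she relates to an argument of Szeg\H{o} \cite{Szego}. She divides by the linear factor of a zero, recognizes the quotient as a kernel from its Fourier coefficients, and concludes that the zero is simple. There the zeros are first located on the circle by a separate argument. We carry the division over to the real line and perform it before anything is known about the zero. Evaluation at the conjugate point, a device familiar from the moment problem \cite[Chapter 1]{Akhiezer}, then gives reality and simplicity together.

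\section{Problem formulation}\label{sec:formulation}

\subsection{Notation}

Let $\rho$ be a probability density on $\Gamma\subset\R^d$ with finite moments of all orders. Let $\psi_1,\ldots,\psi_N$ be the real $\rho$-orthonormal polynomials selected by a multi-index set $\Lambda$ of size $N$. The tensor-product structure assumed in \cite{GNYZ} will play no role. Put
\begin{align*}
  K(x,y) &= \sum_{j=1}^N \psi_j(x)\psi_j(y), &
  K_\Lambda(y) &= K(y,y), &
  Q &= \operatorname{span}\left\{ \frac{\psi_j}{\sqrt{K_\Lambda}} \right\}_{j=1}^N .
\end{align*}
The functions in $Q$ are defined where $K_\Lambda>0$. This is everywhere if $0\in\Lambda$. Otherwise, the zeros of $K_\Lambda$ are understood to be removed from $\Gamma$.

A \emph{configuration} is a list $A_m=(y_1,\ldots,y_m)$ of points of $\Gamma$, with $1\le m\le N$. Its weighted Vandermonde matrix $\bs V=\bs V(A_m,Q)\in\R^{m\times N}$ has entries $\psi_k(y_j)/\sqrt{K_\Lambda(y_j)}$. Let $\sigma_1\ge\cdots\ge\sigma_m\ge0$ be the singular values of $\bs V$, so that the $\sigma_j^2$ are the eigenvalues of $\bs V\bs V^T$. The two objectives are
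\begin{align*}
  |\det \bs V| &\coloneqq \sqrt{\det(\bs V\bs V^T)} = \sigma_1\cdots\sigma_m, &
  \kappa(\bs V) &\coloneqq \sigma_1/\sigma_m,
\end{align*}
with $\kappa=\infty$ when $\sigma_m=0$. Neither depends on the order of the points, so we also regard lists of distinct points as sets.

\begin{definition}
A configuration $A_m$ is \emph{orthogonal} if $K(y_i,y_j)=0$ whenever $i\ne j$.
\end{definition}

Since $K_\Lambda>0$, the points of an orthogonal configuration are distinct.

\subsection{Global and greedy designs}

The two global design problems are
\begin{align}\label{eq:global}
  &\max_{A_N\in\Gamma^N} |\det\bs V(A_N,Q)|, &
  &\min_{A_N\in\Gamma^N} \kappa(\bs V(A_N,Q)).
\end{align}
Their greedy counterparts start from a given $y_1\in\Gamma$ and choose, for $1\le n<N$,
\begin{subequations}\label{eq:greedy}
\begin{align}
  y_{n+1} &\in \argmax_{x\in\Gamma}\, \big|\det \bs V\big((y_1,\ldots,y_n,x),Q\big)\big|, \\
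  y_{n+1} &\in \argmin_{x\in\Gamma}\, \kappa\big(\bs V\big((y_1,\ldots,y_n,x),Q\big)\big),
\end{align}
\end{subequations}
respectively. Ties may occur. Any list $(y_1,\ldots,y_N)$ that obeys one of these rules is called a \emph{branch} of that iteration.

\section{Optimality of weighted greedy designs}\label{sec:results}

\subsection{Arbitrary dimension}

The first statement contains \cite[Theorem 3.1]{GNYZ}.

\begin{theorem}\label{thm:nd}
Let $d$, $\rho$, and $\Lambda$ be as in Section \ref{sec:formulation}. For every configuration $A_m$ with $m\le N$, the matrix $\bs V=\bs V(A_m,Q)$ satisfies $|\det\bs V|\le 1\le\kappa(\bs V)$, and
\begin{align}\label{eq:equiv}
  |\det\bs V|=1 \quad\Longleftrightarrow\quad \kappa(\bs V)=1 \quad\Longleftrightarrow\quad A_m \text{ is orthogonal}.
\end{align}
If there is an orthogonal configuration $A_N$ of $N$ points, then:
\begin{itemize}
  \item The solutions of either problem in \eqref{eq:global} are exactly the orthogonal configurations of $N$ points.
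  \item Every ordering of $A_N$ is a branch of both iterations \eqref{eq:greedy}. In particular, each iteration has a branch that produces $A_N$ from any starting point in $A_N$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:nd}.

When $d>1$, a poor choice among ties can lose the optimum. Take $\rho$ uniform on $[-1,1]^2$ and $\Lambda=\{0,1\}^2$, so that $K((s,t),(s',t'))=(1+3ss')(1+3tt')$. With $a=1/\sqrt3$, the four points $(\pm a,\pm a)$ form an orthogonal configuration. Starting from $(a,a)$, either iteration may choose $(-a,0)$ next, because this pair is orthogonal. But $(a,-a)$ is the only point orthogonal to both, so no orthogonal configuration of four points contains the pair.

\subsection{One dimension}\label{sec:1d}

For the rest of this section let $\Gamma=\R$ and $\Lambda=\{0,\ldots,N-1\}$, with $N\ge1$. As in \cite{GNYZ}, the search ranges over all of $\R$, whatever the support of $\rho$. Let $\varphi_n$ be the orthonormal polynomial of degree $n$, with $\varphi_0=1$. We use the formula
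\begin{align*}
  K(x,z)=\sum_{j=0}^{N-1}\varphi_j(x)\varphi_j(z)
\end{align*}
for complex arguments as well, without conjugation.

\begin{lemma}\label{lem:division}
Let $\omega$ be a nonzero real linear combination of $\varphi_{N-1}$ and $\varphi_N$. Then every zero $z\in\C$ of $\omega$ is real and simple, and there is a constant $c_z\neq0$ such that
\begin{align}\label{eq:division}
  \frac{\omega(x)}{x-z} = c_z\,K(x,z)
\end{align}
as polynomials in $x$.
\end{lemma}

The proof is in Appendix \ref{app:division}. For $y\in\R$ with $\varphi_{N-1}(y)\ne0$, define
\begin{align}\label{eq:omega}
  r_N &= \frac{\varphi_N}{\varphi_{N-1}}, &
  \omega_y &= \varphi_N-r_N(y)\,\varphi_{N-1}, &
  A_N(y) &= \omega_y^{-1}(0).
\end{align}
The next statement contains \cite[Theorem 3.2]{GNYZ}, together with the existence and uniqueness assertions of \cite[Lemma 3.1]{GNYZ}.

\begin{theorem}\label{thm:1d}
Let $\rho$ be a probability density on $\Gamma=\R$ with finite moments, let $\Lambda=\{0,\ldots,N-1\}$, and let $y\in\R$ satisfy $\varphi_{N-1}(y)\neq0$. Then $A_N(y)$ consists of $N$ real points, one of which is $y$, and
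\begin{align*}
  |\det\bs V(A_N(y),Q)| = 1 = \kappa(\bs V(A_N(y),Q)).
\end{align*}
Moreover:
\begin{itemize}
  \item The set $A_N(y)$ solves both problems \eqref{eq:global}, and it is the only solution of either that contains $y$.
  \item If either iteration \eqref{eq:greedy} starts at $y_1=y$, then the optimum is attained at every step, and every branch produces $A_N(y)$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:1d}.

The condition on $y$ is necessary. If $\varphi_{N-1}(y)=0$, then $K(\cdot,y)$ is a nonzero polynomial of degree at most $N-2$, so no orthogonal configuration of $N$ points contains $y$. The hypothesis is printed as $y\in\varphi_{N-1}^{-1}(0)$ in Theorem 3.2 of the arXiv version of \cite{GNYZ}. This is a misprint for $y\notin\varphi_{N-1}^{-1}(0)$, the condition used in the lemma and the corollary on either side of that theorem.

The remaining assertions of \cite[Lemma 3.1 and Corollary 3.1]{GNYZ} are not needed for either theorem, but they follow quickly.

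\begin{corollary}\label{cor:quad}
Under the assumptions of Theorem \ref{thm:1d}:
\begin{enumerate}
  \item There are exactly $N-1$ excluded starting points, and none is a zero of $\varphi_N$.
  \item $A_N(y)=r_N^{-1}(r_N(y))$. If $\varphi_N(y)=0$, this is the set $\varphi_N^{-1}(0)$ of Gauss nodes.
  \item Exactly one quadrature rule for $\rho$ has $N$ real nodes, has $y$ as a node, and is exact for polynomials of degree at most $2N-2$. Its nodes are the points $z\in A_N(y)$, and its weights are $1/K_\Lambda(z)>0$.
\end{enumerate}
\end{corollary}

The proof is in Appendix \ref{app:quad}. The univariate arguments need only the existence of $\varphi_0,\ldots,\varphi_N$. They therefore apply unchanged to any probability measure on $\R$ with a finite moment of order $2N$ and at least $N+1$ points in its support.

\appendix

\section{Proof of Theorem \ref{thm:nd}}\label{app:nd}

The symmetric matrix $\bs V\bs V^T$ has entries $K(y_i,y_j)/\sqrt{K_\Lambda(y_i)K_\Lambda(y_j)}$. Its diagonal entries are $1$, so its eigenvalues $\sigma_j^2$ have mean $1$. By the arithmetic--geometric mean inequality,
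\begin{align*}
  |\det\bs V|^{2/m} = \big(\sigma_1^2\cdots\sigma_m^2\big)^{1/m} \;\le\; 1 \;\le\; \frac{\sigma_1}{\sigma_m} = \kappa(\bs V).
\end{align*}
Each of the two inequalities is an equality exactly when the $\sigma_j$ are all equal, and hence all equal to $1$. This means $\bs V\bs V^T=\bs I$, that is, $A_m$ is orthogonal. We have proved \eqref{eq:equiv}, and with it the assertion about \eqref{eq:global}.

In any ordering of an orthogonal $A_N$, every initial segment is orthogonal. It therefore has the best possible value of both objectives, and its last point is a valid choice in both iterations \eqref{eq:greedy}. \qed

\section{Proof of Lemma \ref{lem:division}}\label{app:division}

Put $\ell(x)=\omega(x)/(x-z)$, a nonzero polynomial of degree at most $N-1$, possibly with complex coefficients. Since $\omega$ is orthogonal to all polynomials of degree less than $N-1$, we have for $0\le j\le N-1$
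\begin{align*}
  \int_\R \ell(x)\big(\varphi_j(x)-\varphi_j(z)\big)\rho(x)\,dx
  = \int_\R \omega(x)\,\frac{\varphi_j(x)-\varphi_j(z)}{x-z}\,\rho(x)\,dx = 0.
\end{align*}
So the coefficient of $\varphi_j$ in the expansion of $\ell$ is $c_z\varphi_j(z)$, where $c_z=\int_\R\ell\rho\,dx$. This is \eqref{eq:division}, and $c_z\ne0$ because $\ell\ne0$.

Now evaluate at $\bar z$. As $\varphi_0=1$ and the polynomials $\varphi_j$ and $\omega$ are real,
\begin{align*}
  \ell(\bar z) &= c_z\sum_{j=0}^{N-1}|\varphi_j(z)|^2\ne0, &
  (\bar z-z)\,\ell(\bar z) &= \omega(\bar z)=0.
\end{align*}
Thus $z=\bar z$, and then $\ell(z)\ne0$ says that the zero is simple. \qed

\section{Proof of Theorem \ref{thm:1d}}\label{app:1d}

The polynomial $\omega_y$ in \eqref{eq:omega} has degree $N$ and vanishes at $y$. By Lemma \ref{lem:division}, its zero set $Z=A_N(y)$ consists of $N$ real points, and for each $z\in Z$ the zero set of $K(\cdot,z)$ is exactly $Z\setminus\{z\}$. Hence a configuration containing $y$ is orthogonal if and only if it consists of distinct points of $Z$. By Theorem \ref{thm:nd}, this gives the two objective values and the assertion about \eqref{eq:global}.

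Suppose that either iteration has so far chosen $n<N$ distinct points of $Z$, beginning with $y$. By \eqref{eq:equiv}, the objective at the next step takes its best possible value $1$ at the unused points of $Z$ and nowhere else. So the next point is one of these, and every branch ends with $Z$. \qed

\section{Proof of Corollary \ref{cor:quad}}\label{app:quad}

Lemma \ref{lem:division} with $\omega=\varphi_{N-1}$ shows that $\varphi_{N-1}$ has $N-1$ distinct real zeros. If one of them, $z$, were also a zero of $\varphi_N$, then by \eqref{eq:division} both polynomials would be nonzero multiples of $(x-z)K(x,z)$, although their degrees differ. This proves the first statement. It also shows that $\omega_y$ and $\varphi_{N-1}$ have no common zero, so dividing $\omega_y$ by $\varphi_{N-1}$ gives the second.

For the third, consider a rule with real nodes $y_1,\ldots,y_N$ and weights $w_1,\ldots,w_N$. Let $\bs\Phi$ be the square matrix with entries $(\Phi)_{j,k}=\varphi_{k-1}(y_j)$, and let $\bs D=\operatorname{diag}(w_1,\ldots,w_N)$. The products $\varphi_i\varphi_k$ with $0\le i,k\le N-1$ span the polynomials of degree at most $2N-2$, so the rule is exact on that space if and only if $\bs\Phi^T\bs D\bs\Phi=\bs I$. A one-sided inverse of a square matrix is two-sided, so
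\begin{align*}
  \bs\Phi^T(\bs D\bs\Phi)=\bs I
  \quad\Longleftrightarrow\quad (\bs D\bs\Phi)\bs\Phi^T=\bs I
  \quad\Longleftrightarrow\quad w_jK(y_j,y_k)=\delta_{j,k}\ \text{ for all } j,k.
\end{align*}
The last condition says that $w_j=1/K_\Lambda(y_j)$ and that the nodes form an orthogonal configuration. By Appendix \ref{app:1d}, the only orthogonal configuration of $N$ points that contains $y$ is $A_N(y)$. \qed

\begin{thebibliography}{99}

\bibitem{Akhiezer}
N.~I. Akhiezer, \emph{The Classical Moment Problem and Some Related Questions in Analysis}, Oliver and Boyd, Edinburgh, 1965.

\bibitem{BCV}
A.~Bultheel, R.~Cruz-Barroso, and M.~Van Barel, \emph{On Gauss-type quadrature formulas with prescribed nodes anywhere on the real line}, Report TW 530, Department of Computer Science, K.U. Leuven, 2008.

\bibitem{BNO}
K.~M. Burk, A.~Narayan, and J.~A. Orr, \emph{Efficient sampling for polynomial chaos-based uncertainty quantification and sensitivity analysis using weighted approximate Fekete points}, arXiv:2008.04854, 2020.

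\bibitem{Freud}
G.~Freud, \emph{Orthogonal Polynomials}, Pergamon Press, Oxford, 1971.

\bibitem{Golub}
G.~H. Golub, \emph{Some modified matrix eigenvalue problems}, SIAM Rev. 15 (1973), 318--334.

\bibitem{GEJ}
H.~W. Guggenheimer, A.~S. Edelman, and C.~R. Johnson, \emph{A simple estimate of the condition number of a linear system}, College Math. J. 26 (1995), 2--5.

\bibitem{GNYZ}
L.~Guo, A.~Narayan, L.~Yan, and T.~Zhou, \emph{Weighted approximate Fekete points: sampling for least-squares polynomial approximation}, arXiv:1708.01296, 2017.

\bibitem{HJ}
R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis}, 2nd ed., Cambridge University Press, Cambridge, 2013.

\bibitem{Simon}
B.~Simon, \emph{The Christoffel--Darboux kernel}, arXiv:0806.1528, 2008.

\bibitem{SV}
A.~Sommariva and M.~Vianello, \emph{Computing approximate Fekete points by QR factorizations of Vandermonde matrices}, Comput. Math. Appl. 57 (2009), 1324--1336.

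\bibitem{Szego}
G.~Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., American Mathematical Society, Providence, RI, 1975.

\bibitem{Wong}
M.~L. Wong, \emph{First and second kind paraorthogonal polynomials and their zeros}, arXiv:math/0703242, 2007.

\end{thebibliography}

\end{document}
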